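# Approximating Nearest Solutions of Nonmonotone Inclusions by Two Projection Algorithms under a Gårding Inequality in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in A\kappa+B\kappa$ in a real Hilbert space, where $B$ is maximal monotone and $A$ is inverse strongly monotone only up to a term $\|K(x-y)\|^2$. Here $K$ is a known compact linear operator of arbitrary norm, and the solution set need not be convex. If solutions exist, a two-step inertial shrinking projection algorithm approaches in norm the set of solutions nearest to the initial point, and it converges strongly when the nearest solution is unique. The case $K=0$ contains the shrinking projection theorem of Hammad, Rehman, and Gaba. For every bounded noncompact $K$, no deterministic method based on evaluations of $A$ solves all solvable problems of the class. We also give a CQ algorithm with explicit steps. If the space is infinite-dimensional, $K$ has finite rank $k\ge1$, and a solution lies within a given distance of the initial point, it reaches residual $\varepsilon$ in $O(\varepsilon^{-k-2})$ evaluations, and this order is optimal among deterministic methods. We apply the results to a split feasibility problem with a nonconvex constraint.

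## 1. Introduction

Let $Y$ be a real Hilbert space, let $A:Y\to Y$, and let $B:Y\to2^Y$ be maximal monotone. We consider the problem

$$\text{find }\tilde\kappa\in Y\text{ such that }0\in A\tilde\kappa+B\tilde\kappa. \tag{1}$$

Its solution set $\Omega$ is the fixed point set of the forward-backward mapping

$$T_\tau=(I+\tau B)^{-1}(I-\tau A),\qquad\tau>0.$$

The classical assumption is that $A$ is $\alpha$-inverse strongly monotone. Even then, iterating $T_\tau$ gives only weak convergence in general. Strong convergence can be obtained by projecting the initial point onto sets that contain $\Omega$. This idea goes back to Haugazeau; see [1, 2]. It led to the CQ algorithm of Nakajo and Takahashi [3] and to the shrinking projection algorithm of Takahashi, Takeuchi, and Kubota [4]. Dong et al. [5] added an inertial term.

In 2021, Hammad, Rehman, and Gaba [6] used two inertial terms. Their shrinking projection scheme can be written as

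$$\begin{cases}\omega_n=\kappa_n+\alpha_n(\kappa_n-\kappa_{n-1}),\qquad\upsilon_n=\kappa_n+\beta_n(\kappa_n-\kappa_{n-1}),\\ \mu_n=(1-\gamma_n)\omega_n+\gamma_nT_{\tau_n}\upsilon_n,\\ C_{n+1}=\{p\in C_n:\|\mu_n-p\|^2\le(1-\gamma_n)\|\omega_n-p\|^2+\gamma_n\|\upsilon_n-p\|^2\},\\ \kappa_{n+1}=P_{C_{n+1}}\kappa_1.\end{cases} \tag{2}$$

They proved that $\kappa_n\to P_\Omega\kappa_1$ if $A$ is $\alpha$-inverse strongly monotone, $\Omega\ne\emptyset$, the inertial parameters are bounded, $\gamma_n\in(0,1]$, $\inf\gamma_n>0$, and $0<\inf\tau_n\le\sup\tau_n<2\alpha$ [6, Theorem 10].

Monotonicity has been relaxed in several ways. Examples are cohypomonotonicity [7], the existence of a Minty solution [8], and the weak Minty condition [9]. Bauschke, Chen, and Wang [10] treated shrinking projections for quasi-nonexpansive mappings without demiclosedness. These approaches depend on an inequality that places some solution in a half-space determined by each evaluation. Even for $Ax=\cos x$ on the real line, no solution satisfies the weak Minty condition.

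In this paper we assume instead the Gårding-type inequality

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2-\frac1{4\alpha}\|K(x-y)\|^2,\qquad x,y\in Y, \tag{3}$$

where $\alpha>0$ and the bounded linear operator $K$, from $Y$ to a Hilbert space $Z$, are known. The factor $1/(4\alpha)$ is only a normalization. We prove the following.

1. If $K$ is compact and $\Omega\neq\emptyset$, a modification of (2) approaches in norm the set of nearest solutions, and converges strongly if there is only one (Theorem 5). No smallness of $K$ and no Minty condition is needed. For $K=0$ the modification is exactly (2).
2. For compact $K$, a CQ algorithm that only projects onto pairs of half-spaces has the same limiting behavior and an explicit evaluation bound (Theorem 7).
3. If $\dim Y=\infty$ and $K\ne0$ is compact, this bound is optimal among deterministic methods, up to constant factors in the count and in the accuracy (Theorem 8).
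4. If $K$ is not compact, every deterministic method fails on some solvable problem satisfying (3) (Theorem 10).

To our knowledge these results are new, but several ingredients have earlier sources. Browder [11] studied existence and demiclosedness for compact perturbations of nonexpansive mappings. Excluding a region around each evaluated point is the principle of Lipschitz global optimization [12, 13]. Vavasis [14] used a grid on the nonconvex directions of a quadratic program. The alternative for unsolvable problems in Theorem 5 follows the pattern of [10]. Our lower bounds use the resisting oracle technique [15], and Theorem 10 also uses the standard coding of closed sets by trees. Lower bounds exponential in the dimension for Lipschitz fixed point problems appear in [16].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and we put $t_+=\max\{t,0\}$ and $\|x\|_K=\|Kx\|$. For any nonempty $C\subset Y$, the set of points of $C$ nearest to $x$ is denoted by $P_C(x)$. If $C$ is closed and convex, this set consists of one point $P_Cx$.

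**Lemma 1** (see [17]). *Let $C\subset Y$ be nonempty, closed, and convex.*

*(i) For $x\in Y$ and $p\in C$, we have $\langle x-P_Cx,p-P_Cx\rangle\le0$ and $\|p-P_Cx\|^2\le\|p-x\|^2-\|P_Cx-x\|^2$.*

*(ii) The mapping $2P_C-I$ and the resolvents $(I+\tau B)^{-1}$ are nonexpansive.*

*(iii) If $x_n\rightharpoonup x$, then $\|x\|\le\liminf\|x_n\|$. If also $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$.*

**Lemma 2** (see [18]). *If $C\subset Y$ is nonempty and closed, then $P_C(x)$ is a singleton for all $x$ outside a set of the first Baire category.*

**Definition 3.** We denote by $\mathcal G(\alpha,K)$ the class of operators $A:Y\to Y$ that satisfy (3). For compact $K$ and $t>0$, we denote by $N_K(t)$ the least number of $\|\cdot\|_K$-balls of radius $t$ that cover the closed unit ball of $Y$. This number is finite.

Expanding the square shows that $A\in\mathcal G(\alpha,K)$ if and only if $S=I-2\alpha A$ satisfies

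$$\|Sx-Sy\|^2\le\|x-y\|^2+\|x-y\|_K^2,\qquad x,y\in Y. \tag{4}$$

**Lemma 4.** *Let $A\in\mathcal G(\alpha,K)$ and $0<s\le\tau\le2\alpha$. Then:*

*(i) $T_\tau$ satisfies (4). In particular, $T_\tau$ is continuous and $\Omega$ is closed.*

*(ii) $\|x-T_sx\|\le2\|x-T_\tau x\|$ for every $x\in Y$.*

*(iii) If $K$ is compact, $z_m\rightharpoonup z$, and $z_m-T_\tau z_m\to0$, then $z\in\Omega$.*

*Proof.* By Lemma 1(ii) and (3),

$$\|T_\tau x-T_\tau y\|^2\le\|x-y\|^2-\tau(2\alpha-\tau)\|Ax-Ay\|^2+\frac{\tau}{2\alpha}\|x-y\|_K^2.$$

This gives (i).

Part (ii) is known for accretive operators [19], and the following argument does not use monotonicity of $A$. Put $y=T_\tau x$. Then $(x-y)/\tau-Ax\in By$, so

$$y=(I+sB)^{-1}\Big(y+\frac s\tau(x-y)-sAx\Big).$$

Hence $\|T_sx-y\|\le(1-s/\tau)\|x-y\|$, and (ii) follows.

For (iii), compactness gives $\|z_m-z\|_K\to0$. Therefore

$$\|z_m-z\|^2+\|z-T_\tau z\|^2=\|z_m-T_\tau z\|^2+o(1)=\|T_\tau z_m-T_\tau z\|^2+o(1)\le\|z_m-z\|^2+o(1),$$

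and so $T_\tau z=z$. ∎

## 3. Strong Convergence Results

In this section, $K$ is compact, $A\in\mathcal G(\alpha,K)$, and $B$ is maximal monotone.

---

**Algorithm 1: Shrinking projection algorithm.**

Select $\kappa_0,\kappa_1\in C_1=Y$. Write $r_n=\|\kappa_n-\kappa_1\|$ and $d_1=\kappa_1-\kappa_0$. For $n\ge2$, put $d_n=\theta_n(\kappa_n-\kappa_{n-1})$, where $\theta_n$ is the largest number in $[0,1]$ for which $\|d_n\|^2\le r_n^2-r_{n-1}^2$.

*Step (1).* Compute $\omega_n=\kappa_n+\alpha_nd_n$ and $\upsilon_n=\kappa_n+\beta_nd_n$.

*Step (2).* Compute $\mu_n=(1-\gamma_n)\omega_n+\gamma_nT_{\tau_n}\upsilon_n$.

*Step (3).* Let $C_{n+1}$ consist of those $p\in C_n$ for which

$$\|\mu_n-p\|^2\le(1-\gamma_n)\|\omega_n-p\|^2+\gamma_n\|\upsilon_n-p\|^2+\gamma_n\|\upsilon_n-p\|_K^2. \tag{5}$$

If $C_{n+1}=\emptyset$, stop. Otherwise choose any $\kappa_{n+1}\in P_{C_{n+1}}(\kappa_1)$.

---

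**Theorem 5.** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be bounded, and suppose that*

*(i) $\gamma_n\in(0,1]$ and $\inf_n\gamma_n>0$;*

*(ii) $\tau_n\in(0,2\alpha]$ and $\inf_n\tau_n>0$.*

*If $\Omega\ne\emptyset$, then Algorithm 1 never stops, and $r_n$ increases to $\operatorname{dist}(\kappa_1,\Omega)$. The sequence $\{\kappa_n\}$ is relatively compact in norm, and all its cluster points lie in $P_\Omega(\kappa_1)$. In particular,*

$$\operatorname{dist}\big(\kappa_n,P_\Omega(\kappa_1)\big)\to0,$$

*and $\kappa_n\to\Theta$ whenever $P_\Omega(\kappa_1)=\{\Theta\}$.*

*If $\Omega=\emptyset$, then either the algorithm stops or $\|\kappa_n\|\to\infty$.*

*Proof.* We argue in five steps.

*Step (i). The algorithm is well defined, and $\Omega\subset C_n$.* The function

$$p\mapsto\|\mu_n-p\|^2-(1-\gamma_n)\|\omega_n-p\|^2-\gamma_n\|\upsilon_n-p\|^2$$

is continuous and affine. Since $K$ is compact, $p\mapsto\|\upsilon_n-p\|_K^2$ is weakly sequentially continuous. Thus every $C_n$ is weakly sequentially closed. If $C_n\ne\emptyset$, a minimizing sequence for the distance to $\kappa_1$ has a weakly convergent subsequence, and its limit is a nearest point by Lemma 1(iii). The sets $C_n$ decrease, so $\{r_n\}$ is nondecreasing and $\theta_n$ is defined.

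For $p\in\Omega$, convexity of the squared norm gives

$$\|\mu_n-p\|^2\le(1-\gamma_n)\|\omega_n-p\|^2+\gamma_n\|T_{\tau_n}\upsilon_n-T_{\tau_n}p\|^2.$$

Lemma 4(i) now yields (5). Hence $\Omega\subset C_n$ for all $n$.

*Step (ii). The inertial terms vanish.* If $\Omega\ne\emptyset$, Step (i) shows that the algorithm never stops and that $r_n\le\operatorname{dist}(\kappa_1,\Omega)$. For the rest of the proof we assume only that the algorithm never stops and that $r=\lim r_n$ is finite. Then $\sum_{n\ge2}\|d_n\|^2\le r^2$, and so

$$\|\omega_n-\kappa_n\|\to0,\qquad\|\upsilon_n-\kappa_n\|\to0. \tag{6}$$

*Step (iii). The sequence is relatively compact.* Every subsequence has a further subsequence with $\kappa_{n_j}\rightharpoonup z$ for some $z$. For fixed $n$, the points $\kappa_{n_j}$ eventually lie in $C_n$, so $z\in C_n$. Consequently, $\|z-\kappa_1\|\ge r_n$ for every $n$, that is,

$$\|z-\kappa_1\|\ge r=\lim_j\|\kappa_{n_j}-\kappa_1\|.$$

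By Lemma 1(iii), $\kappa_{n_j}\to z$ and $\|z-\kappa_1\|=r$.

*Step (iv). The point $z$ is a solution.* By (6), both $\omega_{n_j}$ and $\upsilon_{n_j}$ tend to $z$. Since $z\in C_{n_j+1}$, we may take $p=z$ in (5), which gives $\mu_{n_j}\to z$. Now

$$T_{\tau_n}\upsilon_n-\omega_n=\frac{\mu_n-\omega_n}{\gamma_n},$$

so $T_{\tau_{n_j}}\upsilon_{n_j}\to z$ by condition (i). With $s=\inf_n\tau_n$, Lemma 4(ii) gives $\upsilon_{n_j}-T_s\upsilon_{n_j}\to0$. By continuity, $T_sz=z$, that is, $z\in\Omega$.

*Step (v). The point $z$ is a nearest solution.* We now know that $\Omega\ne\emptyset$, and

$$r\le\operatorname{dist}(\kappa_1,\Omega)\le\|z-\kappa_1\|=r.$$

Thus $z\in P_\Omega(\kappa_1)$, which proves the assertions for solvable problems. We have also shown that an infinite run with bounded $\{r_n\}$ forces $\Omega\ne\emptyset$. This proves the last assertion. ∎

**Remark 6.** If $K=0$, the sets $C_n$ and $\Omega$ are convex. Lemma 1(i) then gives $\|\kappa_n-\kappa_{n-1}\|^2\le r_n^2-r_{n-1}^2$, so $\theta_n=1$ and Algorithm 1 is (2). Hence Theorem 5 contains [6, Theorem 10]. For any compact $K$ and any solvable problem, Lemma 2 shows that the whole sequence converges strongly for every $\kappa_1$ outside a set of the first category. Example 13 shows that some exceptional initial points can occur.

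When $K\ne0$, Step (3) of Algorithm 1 is in general a nonconvex problem. The next algorithm avoids such problems. It runs the CQ iteration separately on finitely many regions, on each of which the last term of (4) is small. Every projection is onto the intersection of two half-spaces, for which there is a closed formula [1]. We leave out inertial terms, since by Theorem 8 they cannot improve the order of the bound when $K\ne0$ and $\dim Y=\infty$.

---

**Algorithm 2: CQ algorithm.**

Select $\kappa_1\in Y$ and $\rho,\varepsilon>0$. Put $T=T_{2\alpha}$ and $\eta=\varepsilon/5$. Choose $N_K(\eta/\rho)$ centers such that every $p$ with $\|p-\kappa_1\|\le\rho$ satisfies $\|p-c\|_K\le\eta$ for some center $c$. For each center $c$, perform the following run from $x_1=\kappa_1$.

*Step (1).* If $\|x_j-c\|_K>2\eta$, put

$$C_j=\{p:\langle K(p-c),K(x_j-c)\rangle\le\eta\|x_j-c\|_K\}$$

and go to Step (3).

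*Step (2).* Otherwise compute $Tx_j$. If $\|x_j-Tx_j\|\le\varepsilon$, accept $x_j$ and end the run. If not, put

$$\mu_j=\tfrac12(x_j+Tx_j),\qquad C_j=\{p:\|\mu_j-p\|\le\|x_j-p\|\}.$$

*Step (3).* Put $Q_j=\{p:\langle p-x_j,\kappa_1-x_j\rangle\le0\}$. If $C_j\cap Q_j$ has no point within distance $\rho$ of $\kappa_1$, end the run. Otherwise put $x_{j+1}=P_{C_j\cap Q_j}\kappa_1$ and repeat.

After all runs, return an accepted point nearest to $\kappa_1$, if there is one.

---

**Theorem 7.** *Algorithm 2 terminates after at most*

$$N_K\Big(\frac{\varepsilon}{5\rho}\Big)\Big(1+\frac{16\rho^2}{\varepsilon^2}\Big) \tag{7}$$

*evaluations of $T$. If some solution lies within distance $\rho$ of $\kappa_1$, it returns a point $z$ with*

$$\|z-Tz\|\le\varepsilon,\qquad\|z-\kappa_1\|\le\operatorname{dist}(\kappa_1,\Omega). \tag{8}$$

*Moreover, let $\Omega\ne\emptyset$, $\rho_m\to\infty$, and $\varepsilon_m\to0$. The corresponding outputs $z_m$ exist for all large $m$ and form a relatively compact sequence whose cluster points lie in $P_\Omega(\kappa_1)$. They converge strongly if this set is a singleton.*

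*Proof.* We argue in three steps.

*Step (i). Counting.* Consider one run. Since $x_j=P_{Q_j}\kappa_1$ and $x_{j+1}\in Q_j$, Lemma 1(i) gives

$$\|x_{j+1}-x_j\|^2\le\|x_{j+1}-\kappa_1\|^2-\|x_j-\kappa_1\|^2.$$

All iterates lie within distance $\rho$ of $\kappa_1$, so $\sum_j\|x_{j+1}-x_j\|^2\le\rho^2$.

If $C_j$ comes from Step (1), then $K\ne0$, and $x_{j+1}\in C_j$ gives

$$\langle K(x_j-x_{j+1}),K(x_j-c)\rangle\ge\|x_j-c\|_K\big(\|x_j-c\|_K-\eta\big).$$

Hence $\|x_{j+1}-x_j\|>\eta/\|K\|$. If $C_j$ comes from Step (2), put $g=Tx_j-x_j$. Then

$$C_j=\{p:\langle g,p-x_j\rangle\ge\|g\|^2/4\}, \tag{9}$$

so $\|x_{j+1}-x_j\|\ge\|g\|/4>\varepsilon/4$. Thus the run is finite and makes at most $1+16\rho^2/\varepsilon^2$ evaluations. This proves (7).

*Step (ii). Correctness.* Let $p\in\Omega$ with $\|p-\kappa_1\|\le\rho$. Consider the run of a center $c$ with $\|p-c\|_K\le\eta$.

The point $p$ lies in every set $C_j$ from Step (1), by the Cauchy–Schwarz inequality. If $C_j$ comes from Step (2), then $\|x_j-p\|_K\le3\eta$ and $\|g\|>5\eta$. Lemma 4(i) gives

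$$\|g\|^2-2\langle g,p-x_j\rangle=\|Tx_j-p\|^2-\|x_j-p\|^2\le9\eta^2<\tfrac12\|g\|^2.$$

So $p\in C_j$ by (9).

We have $Q_1=Y$, and $p\in C_j\cap Q_j$ implies $p\in Q_{j+1}$ by Lemma 1(i). By induction, this run cannot end in Step (3), and all its iterates satisfy $\|x_j-\kappa_1\|\le\|p-\kappa_1\|$. Since the run is finite, it accepts a point. Thus the returned point satisfies $\|z-\kappa_1\|\le\|p-\kappa_1\|$. Taking the infimum over $p$ gives (8).

*Step (iii). Convergence.* For large $m$, the output $z_m$ satisfies (8) with $\varepsilon=\varepsilon_m$. Every subsequence therefore has a further subsequence $z_{m_j}\rightharpoonup z$, and $z\in\Omega$ by Lemma 4(iii). Then

$$\limsup_j\|z_{m_j}-\kappa_1\|\le\operatorname{dist}(\kappa_1,\Omega)\le\|z-\kappa_1\|.$$

By Lemma 1(iii), $z_{m_j}\to z$ and $z\in P_\Omega(\kappa_1)$. ∎

## 4. Optimality Results

By a *method* we mean a deterministic rule that knows $\alpha$, $K$, $B$, and $\kappa_1$. At each step it evaluates $A$ at one point, chosen from the previous answers, and then issues an output. All other computations are free. An algorithm that needs several evaluations per iteration fits this description by repeating its latest output.

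Let $n^*(\rho,\varepsilon)$ be the least number of evaluations after which some method outputs a point $z$ with $\|z-T_{2\alpha}z\|\le\varepsilon$, on every problem (1) with $A\in\mathcal G(\alpha,K)$ and a solution within distance $\rho$ of $\kappa_1$.

**Theorem 8.** *Let $\dim Y=\infty$, let $K\ne0$ be compact, and put $\lambda=\frac12\min\{1,\|K\|\}$. For all $\rho,\varepsilon>0$,*

$$\frac{3\lambda^2}{16}\,N_K\Big(\frac{20\varepsilon}{\lambda\rho}\Big)\frac{\rho^2}{\varepsilon^2}-1\;\le\;n^*(\rho,\varepsilon)\;\le\;N_K\Big(\frac{\varepsilon}{5\rho}\Big)\Big(1+\frac{16\rho^2}{\varepsilon^2}\Big).$$

*The lower bound already holds for $B=0$.*

*Proof.* The upper bound is Theorem 7. For the lower bound, take $B=0$ and, after a translation, $\kappa_1=0$. Evaluating $A$ is then equivalent to evaluating $S=I-2\alpha A=T_{2\alpha}$, so it suffices to construct mappings that satisfy (4). Put $\delta=2\varepsilon/\lambda$.

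*Step (i). Separated centers.* In the closed ball of radius $\rho/2$ about $0$, choose a maximal family of points whose mutual $\|\cdot\|_K$-distances exceed $5\delta$. Its size $M$ is finite, and maximality gives $M\ge N_K(10\delta/\rho)$.

Let $e$ be a unit eigenvector of $K^*K$ for the eigenvalue $\|K\|^2$. Choose a finite-dimensional subspace $V\ni e$, spanned by eigenvectors of $K^*K$, such that $\|b\|_K\le(\delta/\rho)\|b\|$ on $H=V^\perp$. We write $x=a+b$ with $a\in V$ and $b\in H$. Then

$$\|K\|\,|\langle e,a\rangle|\le\|a\|_K\le\|x\|_K. \tag{10}$$

Let $a_1,\dots,a_M$ be the projections of the chosen points onto $V$. They satisfy $\|a_c\|\le\rho/2$, and $\|a_c-a_{c'}\|_K>4\delta$ for $c\ne c'$.

Define $\Phi:V\to\mathbb R^M$ by

$$\Phi_c(a)=\Big(\delta-\tfrac12\|a-a_c\|_K\Big)_+.$$

At most one coordinate of $\Phi(a)$ is positive. We claim that

$$\|\Phi(a)-\Phi(\tilde a)\|\le\tfrac12\|a-\tilde a\|_K. \tag{11}$$

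This is clear unless $\Phi_c(a)>0$ and $\Phi_{c'}(\tilde a)>0$ with $c\ne c'$. In that case the left side is at most

$$\Phi_c(a)+\Phi_{c'}(\tilde a)\le2\delta-\tfrac12\big(\|a_c-a_{c'}\|_K-\|a-\tilde a\|_K\big)\le\tfrac12\|a-\tilde a\|_K.$$

*Step (ii). A family of mappings.* Take indices $c_1,\dots,c_l\in\{1,\dots,M\}$ and orthonormal vectors $u_1,\dots,u_l\in H$. Let $R_j$ act on $(s,b)\in\mathbb R^M\times H$ as follows: if $s_{c_j}>\langle b,u_j\rangle$, it exchanges these two coordinates, and otherwise it does nothing. Then $R_j=2P-I$, where $P$ is the projection onto the half-space $\{s_{c_j}\le\langle b,u_j\rangle\}$. Hence $R_j$ is nonexpansive. For $x=a+b$, put

$$(s',b')=R_l\cdots R_1(\Phi(a),b),\qquad f=\delta-\max_cs'_c,\qquad S_lx=a+\lambda fe+b'.$$

Let $\Delta$ denote differences between the quantities belonging to two points. Nonexpansiveness and (11) give

$$(\Delta f)^2+\|\Delta b'\|^2\le\tfrac14\|\Delta a\|_K^2+\|\Delta b\|^2.$$

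Also, $2\lambda\,\Delta f\,\langle e,\Delta a\rangle\le\frac12(\Delta f)^2+2\lambda^2\langle e,\Delta a\rangle^2$. Using (10) and the definition of $\lambda$, we obtain

$$\begin{aligned}\|\Delta(S_lx)\|^2&\le\|\Delta a\|^2+2\lambda^2\langle e,\Delta a\rangle^2+\big(\tfrac12+\lambda^2\big)(\Delta f)^2+\|\Delta b'\|^2\\&\le\|\Delta a\|^2+\|\Delta b\|^2+\tfrac34\|\Delta a\|_K^2\\&\le\|\Delta x\|^2+\|\Delta x\|_K^2.\end{aligned}$$

Thus $S_l$ satisfies (4).

*Step (iii). Answering the method.* Suppose that a method makes $n-1$ evaluations, at $x^1,\dots,x^{n-1}$, and then outputs $x^n$. We treat the output as one more evaluation.

When $x^i=a+b$ is presented, let $c_i$ be the index of the positive coordinate of $\Phi(a)$, or $1$ if there is none. Choose a unit vector $u_i\in H$ orthogonal to $x^1,\dots,x^i$ and to $u_1,\dots,u_{i-1}$. This is possible because $\dim H=\infty$. Answer with $S_ix^i$.

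We check that these answers agree with $S_n$. Apply $R_1,R_2,\dots$ successively to $(\Phi(a),b)$. No coordinate of $s$ ever increases, and only $s_{c_i}$ can be positive at the start. Just before $R_i$ acts, the $H$-component lies in $b+\operatorname{span}\{u_1,\dots,u_{i-1}\}$, so it is orthogonal to $u_i$. Hence all coordinates of $s$ are nonpositive after $R_i$ acts. The $H$-component is then orthogonal to every $u_j$ with $j>i$, so the later mappings $R_j$ do nothing.

It follows that $S_nx^i=S_ix^i$ and that $f\ge\delta$ at $x^i$. Since $e\perp H$,

$$\|x^i-S_nx^i\|\ge\lambda\delta=2\varepsilon,\qquad i=1,\dots,n. \tag{12}$$

*Step (iv). A solution remains.* Some index $c$ occurs at most $n/M$ times among $c_1,\dots,c_n$. Put

$$p=a_c+\delta\sum_{j:\,c_j=c}u_j.$$

The vector $\Phi(a_c)$ has $c$-th coordinate $\delta$ and all other coordinates zero. At $p$, each $R_j$ therefore compares two equal numbers and does nothing. Hence $f=0$ and $S_np=p$. Moreover,

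$$\|p\|^2\le\frac{\rho^2}4+\frac{\delta^2n}{M}.$$

If $n\le3M\rho^2/(4\delta^2)$, the problem defined by $S_n$ has a solution within distance $\rho$ of $\kappa_1$, and by (12) the method fails on it. Thus $n^*(\rho,\varepsilon)+1>3M\rho^2/(4\delta^2)$. Substituting the value of $\delta$ and the bound on $M$ completes the proof. ∎

**Corollary 9.** *If $\dim Y=\infty$ and $K$ has finite rank $k\ge1$, then*

$$n^*(\rho,\varepsilon)\asymp(\rho/\varepsilon)^{k+2}\qquad\text{as }\varepsilon/\rho\to0,$$

*with constants depending only on $K$. Algorithm 2 attains this order.*

*Proof.* The image of the unit ball under $K$ is a $k$-dimensional ellipsoid. Comparison of volumes gives $N_K(t)\asymp t^{-k}$ as $t\to0$. Apply Theorems 7 and 8. ∎

For $K=0$ the optimal order is $\rho/\varepsilon$, attained by Halpern's iteration [20, 21]. Thus one nonmonotone direction raises the exponent from $1$ to $3$.

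Next we show that compactness cannot be dropped, whatever method is used.

**Theorem 10.** *Let $K$ be bounded but not compact, and let $B=0$. For every method there is $A\in\mathcal G(\alpha,K)$ such that $\Omega$ is a translate of $\ker K$ and infinitely many outputs $z_n$ lie in a closed half-space at positive distance from $\Omega$. In particular, $\operatorname{dist}(z_n,\Omega)\not\to0$, and $\{z_n\}$ does not converge weakly to a solution.*

*Proof.* We argue in three steps.

*Step (i). A tree of sets.* Since $K$ is not compact, there are $\delta>0$ and points $e_1,e_2,\dots$ in the unit ball with $\|e_i-e_j\|_K\ge3\delta$ for $i\ne j$. Fix $\theta\in(0,1)$ with $\theta(\|K\|+\delta)\le\delta/2$. For a word $w=(w_1,\dots,w_l)$ of positive integers, of length $|w|=l\ge1$, put

$$x_w=\sum_{i=1}^l\theta^{i-1}e_{w_i},\qquad U_w=\{x:\|x-x_w\|_K\le\delta\theta^{l-1}\},$$

$$\psi_w(x)=\min\Big\{1,\Big(2-\frac{2\|x-x_w\|_K}{\delta\theta^{l-1}}\Big)_+\Big\}.$$

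The function $\psi_w$ vanishes outside $U_w$. Let $wj$ be the word obtained by appending $j$ to $w$. For $x\in U_{wj}$,

$$\|x-x_w\|_K\le\theta^l(\delta+\|K\|)\le\tfrac12\delta\theta^{l-1}.$$

Thus $U_{wj}\subset U_w$ and $\psi_w=1$ on $U_{wj}$. Words that differ only in their last letter have disjoint sets, by the separation of the $e_j$. By nesting, distinct words of equal length have disjoint sets.

Define a continuous affine function by

$$h(x)=\frac{\big\langle K\big(x-\frac{e_1+e_2}2\big),K(e_2-e_1)\big\rangle}{\|e_2-e_1\|_K}.$$

Then $h\le-\delta/2$ on $U_{(1)}$ and $h\ge\delta/2$ on $U_{(2)}$.

*Step (ii). Operators defined by trees.* Let $W$ be a set of words that contains the nonempty initial segments of its members. Put

$$\varphi_W(x)=\sum_{l\ge1}(\theta/2)^{l-1}\Big(1-\sup_{w\in W,\,|w|=l}\psi_w(x)\Big),$$

where an empty supremum is $0$. Summing the Lipschitz constants of the terms gives

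$$|\varphi_W(x)-\varphi_W(y)|\le(4/\delta)\|x-y\|_K.$$

We have $\varphi_W(x)=0$ exactly when, for each $l$, some $w\in W$ of length $l$ satisfies $\psi_w(x)=1$. By Step (i), these words are the initial segments of one infinite sequence, which we call a branch of $W$. The sets $U_w$ along a branch $\sigma$ intersect in $x_\sigma+\ker K$, where $x_\sigma=\sum_i\theta^{i-1}e_{\sigma_i}$. So if $\sigma$ is the only branch of $W$, the zero set of $\varphi_W$ is $x_\sigma+\ker K$.

Fix a unit vector $\zeta\in Z$ with $K^*\zeta\ne0$, and put $S_Wx=x+t\,\varphi_W(x)K^*\zeta$ with $t>0$. Then

$$\|S_Wx-S_Wy\|^2\le\|x-y\|^2+\Big(\frac{8t}\delta+\frac{16t^2\|K\|^2}{\delta^2}\Big)\|x-y\|_K^2.$$

Fix $t$ so small that the bracket is at most $1$. Then $A_W=(I-S_W)/(2\alpha)$ belongs to $\mathcal G(\alpha,K)$ for every $W$, and its zeros are those of $\varphi_W$.

*Step (iii). Answering the method.* Start with $W=\{(1),(2)\}$, and call $(1)$ the main word. To *prolong* $w\in W$ means to add to $W$ a new word $wj$ such that $U_{wj}$ contains none of the points evaluated so far. This is possible because $W$ and the set of evaluated points are finite, while the sets $U_{wj}$ are pairwise disjoint. A prolongation changes no earlier answer.

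We proceed in phases. At the start of a phase, prolong the main word, call the result the main word, and let the auxiliary word be $(2)$. Then repeat the following two actions:

- Prolong the auxiliary word and call the result the auxiliary word.
- Let the method make one step, answered by the current $A_W$.

The phase ends as soon as the output satisfies $h(z_n)\ge0$. Let $W_\infty$ be the set of all words ever added, including the first two. All answers agree with $A=A_{W_\infty}$.

If some phase never ends, the auxiliary words of that phase form the only branch of $W_\infty$. Then $\Omega\subset U_{(2)}$, while $h(z_n)<0$ for all large $n$.

If every phase ends, each phase adds only a finite chain, starting at a new word $(2,j)$, besides its main word. The main words therefore form the only branch. Then $\Omega\subset U_{(1)}$, while $h(z_n)\ge0$ infinitely often.

In both cases, $\Omega$ is a translate of $\ker K$, and the bounds on $h$ from Step (i) give the assertion. ∎

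Theorems 5 and 10 together show that, for a bounded linear $K$, a method with $\operatorname{dist}(z_n,\Omega)\to0$ on all solvable problems with $A\in\mathcal G(\alpha,K)$ exists **if and only if $K$ is compact**.

## 5. Application to a Nonconvex Split Feasibility Problem

Let $Y_1,Y_2,Y_3$ be real Hilbert spaces. Let $L:Y_1\to Y_2$ be a nonzero bounded linear operator, and let $G:Y_1\to Y_3$ be compact and linear. Suppose that $C\subset Y_1$ and $Q\subset Y_2$ are nonempty closed convex sets, and that $D\subset Y_3$ is an arbitrary nonempty closed set. We seek a point of

$$\Gamma=\{x\in C:Lx\in Q,\ Gx\in D\}.$$

The choice $D=Y_3$ gives the split convex feasibility problem considered in [6]. Other choices describe, for example, measurements known only in absolute value. For nonconvex split feasibility in finite dimensions, algorithms converging to critical points of associated models are studied in [22].

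On $Y=Y_1\times\mathbb R$, put $\alpha=1/\|L\|^2$ and define

$$A(x,t)=\Big(L^*(I-P_Q)Lx,\ -\frac{\operatorname{dist}(Gx,D)}{2\alpha}\Big),\qquad B=\partial i_{C\times\mathbb R},\qquad K(x,t)=(\sqrt2\,Gx,\ t),$$

where $i_{C\times\mathbb R}$ is the indicator function of $C\times\mathbb R$.

**Theorem 11.** *Let $\Gamma\ne\emptyset$. Apply Algorithm 1 to these data, with $\kappa_1=(x_1,0)$ and parameters as in Theorem 5, and write $\kappa_n=(x_n,t_n)$. Then $\operatorname{dist}(x_n,P_\Gamma(x_1))\to0$. If $P_\Gamma(x_1)$ is a singleton, then $\{x_n\}$ converges strongly to its element.*

*Proof.* The operator $K$ is compact. Since $I-P_Q$ is firmly nonexpansive, $A_0=L^*(I-P_Q)L$ is $\alpha$-inverse strongly monotone. Thus the first component of

$$(I-2\alpha A)(x,t)=\big(x-2\alpha A_0x,\ t+\operatorname{dist}(Gx,D)\big)$$

is nonexpansive in $x$. The squared difference of the second components at $(x,t)$ and $(\tilde x,\tilde t)$ is at most $2(t-\tilde t)^2+2\|G(x-\tilde x)\|^2$. Hence (4) holds.

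A pair $(x,t)$ belongs to $\Omega$ exactly when $Gx\in D$ and $x$ minimizes $\frac12\operatorname{dist}(L\,\cdot,Q)^2$ over $C$. The minimum is zero because $\Gamma\ne\emptyset$. Therefore $\Omega=\Gamma\times\mathbb R$ and $P_\Omega(\kappa_1)=P_\Gamma(x_1)\times\{0\}$. Now apply Theorem 5. ∎

Only the distance to $D$ is evaluated. No projection onto $D$ is required.

## 6. Supportive Examples

The examples in this section are analytic.

**Example 12.** Let $O\subset\mathbb R^d$ be bounded and open, and let $g:\mathbb R\to\mathbb R$ be any $\ell$-Lipschitz function. Equip $Y=H_0^1(O)$ with the inner product $\int_O\nabla u\cdot\nabla v$, and let $\iota:Y\to L^2(O)$ be the compact embedding. The zeros of

$$Au=u-\iota^*(g\circ u)$$

are the weak solutions of $-\Delta u=g(u)$ with zero boundary values. We have

$$\|(I-A)u-(I-A)v\|\le\ell\|\iota\|\,\|\iota(u-v)\|.$$

So $A\in\mathcal G(\frac12,K)$ with $K=\ell\|\iota\|\,\iota$. Theorems 5 and 7 apply without any sign condition on $g$ or smallness condition on $\ell$. Taking for $B$ the normal cone of a nonempty closed convex set gives the corresponding variational inequalities, including obstacle problems.

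**Example 13.** Let $Y=\mathbb R$, $B=0$, and $Ax=\cos x$. The mapping $I-A$ is $2$-Lipschitz, so $A\in\mathcal G(\frac12,\sqrt3\,I)$. For every $p$, the function $(x-p)\cos x$ is unbounded below. Hence no solution satisfies a weak Minty inequality $(x-p)Ax\ge-\nu(Ax)^2$ on $\mathbb R$, whatever the constant $\nu$.

Take $\kappa_0=\kappa_1=1$. In scheme (2) we get $\mu_1<1$, so the first cut discards the nearest solution $\pi/2$. By Theorem 5, Algorithm 1 converges to $\pi/2$.

Now take $\kappa_1=0$, $\alpha_n=\beta_n=0$, and $\gamma_n=\tau_n=1$. For $|\kappa_n|<\pi/2$, inequality (5) removes exactly the interval

$$\big(\kappa_n-\tfrac13\cos\kappa_n,\ \kappa_n+\cos\kappa_n\big).$$

By induction, for $n\ge2$ the complement of $C_n$ is an open interval that contains $(-\frac13,1)$ and has both endpoints in $(-\pi/2,\pi/2)$. The iterate $\kappa_n$ is one of these endpoints, and only that endpoint moves. Since $|\kappa_n|\to\pi/2$, each endpoint is chosen infinitely often. Thus both nearest solutions $\pm\pi/2$ are cluster points. Uniqueness of the nearest solution therefore cannot be omitted from the assertion $\kappa_n\to\Theta$ in Theorem 5.

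## 7. Conclusion

The inertial shrinking projection theorem of [6] extends to operators that are inverse strongly monotone only up to a known compact term. The iterates approach the nearest solutions in norm and converge when the nearest solution is unique. Within the classes $\mathcal G(\alpha,K)$, compactness of $K$ is exactly what makes a convergent deterministic method possible. The evaluation count can be large, but in infinite dimensions and for compact $K\ne0$ it is unavoidable: the CQ algorithm matches the deterministic lower bound up to constant factors in the count and the accuracy. We have not established an evaluation bound for Algorithm 1 or lower bounds for randomized methods.
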